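# The price of dropping strong detectability when the unknown input is a Lipschitz function of the state

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far strong nonlinear detectability can be relaxed when the unknown input is an unknown $L$-Lipschitz function of $d$ state coordinates, with total drift $\Delta$ over time. We work on compact domains and count the instants at which the estimation error exceeds $\varepsilon$, when the noise level is a small positive multiple of $\varepsilon$. Under two incremental conditions, a two-stage moving horizon estimator keeps this count at $O(\varepsilon^{-d}(1+\Delta/\varepsilon))$. Next, we prove that no estimator does better if the linearization at an interior equilibrium violates Hautus' conditions. Here the linearization must be controllable by the known input and stabilizable by the unknown input, which enters with full column rank. For linear plants with these properties and finite drift, convergent estimation is possible exactly when $L$ is below a critical constant determined by the zero dynamics. An example shows that this constant can be infinite for a non-minimum-phase plant.

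## I. Introduction

Unknown input estimators are often used because a term of the model is missing. That term is then treated as an arbitrary signal. For linear systems, Hautus [2] identified what this requires: the plant must be minimum phase and satisfy a rank condition. Guo, Moreno and Streif [1] extend these conditions to nonlinear discrete-time systems under the name *strong nonlinear detectability*. They use it to characterize the existence of robust unknown input state estimators (UISEs) and to design moving horizon estimators (MHEs). In their example, the unknown input is a time-varying function of one concentration. Their necessity theorem, however, ranges over all input sequences. It leaves open whether the condition is needed for inputs generated by a function of the state.

Several relaxations are known. Delaying the estimate removes the rank condition [3] and permits approximate reconstruction for non-minimum-phase plants [4], but it does not give the current state. Lipschitz observers [5] require the nonlinearity to be known. MHE with uncertain parameters and uninformative data is studied in [6], and learning-based observers in [7]. Closest to our setting is [8], where an interval observer learns unknown Lipschitz input dynamics and sufficient conditions for bounded interval widths are given. For feedback stabilization with a measured scalar state, Xie and Guo [9] found a critical Lipschitz constant. To our knowledge, neither such a constant nor the optimal transient has been determined for state estimation.

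We make three contributions.

- We construct an estimator for nonlinear plants that satisfy two incremental conditions, neither of which requires minimum phase or the rank condition. Its error exceeds $\varepsilon$ at $O(\varepsilon^{-d}(1+\Delta/\varepsilon))$ instants if the noise is below a small multiple of $\varepsilon$. It needs no excitation and no knowledge of $\varepsilon$, $\Delta$ or the noise level.
- We prove the matching lower bound for nonlinear plants whose linearization violates Hautus' conditions. It holds under the controllability hypotheses of Assumption 9, for any fixed positive ratio of noise to $\varepsilon$.
- For linear plants under the same hypotheses, we show that the count is at most logarithmic, of order $\varepsilon^{-d}(1+\Delta/\varepsilon)$, or infinite, and we determine which case occurs. In particular, the condition of [1] remains necessary for a UISE even if the unknown function is static and has an arbitrarily small Lipschitz constant.

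Section II states the problem. Section III presents the estimator, and Section IV the lower bounds and the classification. Examples and conclusions follow in Sections V and VI.

*Notation:* Norms are Euclidean, $\|W\|_\infty=\sup_z\|W(z)\|$, and $[r]_+=\max\{r,0\}$. Intervals of time consist of integers. The letters $c$ and $K$ denote positive constants.

## II. Problem setup

Consider
$$x_{k+1}=f(x_k,u_k,w_k),\qquad y_k=h(x_k)+v_k, \tag{1}$$
with $f$ and $h$ continuously differentiable. The state lies in a compact set $\mathbb X\subset\mathbb R^n$, the known input in a set $\mathbb U$, and the unknown input in $\mathbb R^q$. The noise satisfies $\|v_k\|\le1$. A matrix $H\in\mathbb R^{d\times n}$ of rank $d\geq1$ and a constant $L>0$ are given. A *segment* is a finite solution of the state equation with states in $\mathbb X$, known inputs in $\mathbb U$ and arbitrary $w$.

**Definition 1.** For $\Delta\in[0,\infty]$, an *$(L,\Delta)$-trajectory* is an infinite solution of (1) in this domain such that
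$$w_k=W_k(Hx_k),\qquad \sum_{k\ge0}\|W_{k+1}-W_k\|_\infty\le\Delta,$$
for some $L$-Lipschitz functions $W_k:\mathbb R^d\to\mathbb R^q$.

An *estimator* is any sequence of maps $(u_0,\dots,u_{k-1},y_0,\dots,y_k)\mapsto\hat x_k$. Its error is $E_k=\|x_k-\hat x_k\|$. It is *convergent* on a class of trajectories if $v_k\to0$ implies $E_k\to0$ on that class.

**Definition 2 (Error count).** Let
$$\mathcal M(\varepsilon,\delta,L,\Delta)=\inf\sup\#\{k:E_k>\varepsilon\}.$$
The infimum is over all estimators. The supremum is over all $(L,\Delta)$-trajectories with $\sup_k\|v_k\|\le\delta$.

## III. An estimator that learns the unknown input

### A. Two incremental conditions

For two segments with the same known input, write
$$e_j=x_j-\tilde x_j,\qquad \omega_j=w_j-\tilde w_j,\qquad o_j=h(x_j)-h(\tilde x_j).$$
For pairs $p=(x,w)$, define
$$|p|=\|w\|+L\|Hx\|,\qquad g(p,\tilde p)=\big[\|w-\tilde w\|-L\|H(x-\tilde x)\|\big]_+ .$$
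The function $g$ measures the violation of the Lipschitz bound. It is symmetric and 1-Lipschitz in each argument with respect to $|\cdot|$.

**Assumption 3.** There are $K_1\ge1$ and $\lambda\in(0,1)$ such that any two such segments on $[0,k]$ satisfy, for $0\le j<k$,
$$\|e_j\|+\|\omega_j\|\le K_1\max\Big\{\lambda^j\|e_0\|,\ \lambda^{k-j}\|e_k\|,\ \max_{0\le i\le k}\lambda^{|i-j|}\|o_i\|\Big\}. \tag{2}$$

**Assumption 4.** There are $N\ge1$ and $K_2\ge1$ such that any two such segments on $[0,N]$ satisfy
$$\|e_N\|\le\max\Big\{\tfrac18\|e_0\|,\ K_2\max_{j\le N}\|o_j\|,\ K_2\max_{j<N}g(p_j,\tilde p_j)\Big\}. \tag{3}$$

Condition (2) says that states and inputs can be recovered in hindsight, as in the turnpike estimates of [10]. Condition (3) requires contraction only of pairs that respect the Lipschitz bound.

### B. Two-stage MHE

Put $K_3=2K_1\max\{1,L\|H\|\}$ and $K_4=16K_2K_3$. Fix $M\ge\max\{N,2\}$ with $K_4\lambda^{M-1}\le\frac12$. For $k<M$, choose any $\hat x_k\in\mathbb X$. At each $k\ge M$, perform two stages, using segments driven by the recorded known input.

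*Stage 1.* For each $i\in[0,k-M]$, minimize
$$\max\Big\{\lambda^{k-1-i}\|\tilde x_{k-1}-\hat x_{k-1}\|,\ \max_{j<k}\lambda^{|j-i|}\|y_j-h(\tilde x_j)\|\Big\}$$
over segments on $[0,k-1]$. Let $\hat p_i$ be the pair $(\tilde x_i,\tilde w_i)$ of a minimizer. Define
$$S_i=\max_{i\le l\le k-M}g(\hat p_i,\hat p_l),\qquad \Gamma(p)=\max_{0\le i\le k-M}\big[g(p,\hat p_i)-S_i\big]_+ .$$
Thus each sample is discounted by the amount by which later samples contradict it. This lets the estimator recover from drift and from early noise.

*Stage 2.* Minimize
$$\max\Big\{\tfrac18\|\tilde x_{k-N}-\hat x_{k-N}\|,\ K_2\max_j\|y_j-h(\tilde x_j)\|,\ K_2\max_{j<k}\Gamma(\tilde p_j)\Big\}$$
over segments on $[k-N,k]$. Let $\hat x_k$ be the final state of a minimizer.

The feasible sets contain the true segment, are closed, and are bounded by (2). Hence the minima are attained.

**Theorem 5.** Under Assumptions 3 and 4, there is a constant $K$ with the following property. Let $\varepsilon\in(0,1]$, and let $I$ be a finite or infinite time interval such that $\|v_k\|\le\varepsilon/K$ and $\|W_k-W_l\|_\infty\le\varepsilon/K$ for all $k,l\in I$. Then
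$$\#\{k\in I:E_k>\varepsilon\}\le K\varepsilon^{-d}.$$
Consequently, $\mathcal M(\varepsilon,\delta,L,\Delta)\le K\varepsilon^{-d}(1+K\Delta/\varepsilon)$ for $\delta\le\varepsilon/K$. If $\Delta<\infty$, the estimator is convergent on $(L,\Delta)$-trajectories.

The proof combines the usual comparison of an MHE with the true trajectory [1], [11] and a covering argument from nearest-neighbour prediction [12]. Measuring drift by a variation budget follows [13].

*Proof.* Let $k_0=\min I$, $\eta=\varepsilon/K_4$, $R=\max\{1,\operatorname{diam}\mathbb X\}$ and
$$t=k_0+\lceil\log(R/\eta)/\log(1/\lambda)\rceil .$$
We will take $K\ge K_4$. The true pairs then satisfy, for $i,j\in I$,
$$g(p_i,p_j)\le\eta,\qquad |p_i-p_j|\le2L\|Hx_i-Hx_j\|+\eta. \tag{4}$$

Fix $k\in I$ with $k\ge t+M$. For $i\in[t,k-M]$, the true segment has Stage 1 cost at most $\max\{\lambda^{M-1}E_{k-1},\eta\}$, because noise from before $k_0$ is weighted by at most $\lambda^{t-k_0}\le\eta$. Also $\lambda^iR\le\eta$. Optimality and (2) give
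$$|\hat p_i-p_i|\le a:=K_3\max\{\lambda^{M-1}E_{k-1},\eta\}. \tag{5}$$
Note that $a\geq\eta$. Define
$$\nu_k=\max_{k-N\le j<k}\ \min_{t\le l\le k-M}\|Hx_j-Hx_l\|,\qquad b=2L\nu_k+2a .$$
Fix $j\in[k-N,k-1]$, and let $l$ attain the inner minimum. By (4) and (5), $|p_j-\hat p_l|\le b$ and $S_l\le3a$.

For $i\le l$, we have $g(p_j,\hat p_i)\le g(\hat p_l,\hat p_i)+b\le S_i+b$, however inaccurate $\hat p_i$ is. For $i>l$, we have $g(p_j,\hat p_i)\le\eta+a\le b$. Hence $\Gamma(p_j)\le b$. Moreover, every pair $p$ satisfies
$$g(p,p_j)\le g(p,\hat p_l)+b\le\Gamma(p)+S_l+b\le\Gamma(p)+3b .$$

The true segment, and therefore the minimizer, has Stage 2 cost at most $V=\max\{E_{k-N}/8,K_2b\}$. For these two segments, the three terms in (3) are at most $2V$, $2V$ and $4V$. By the choice of $M$ and $\eta$,
$$E_k\le\max\{\tfrac12E_{k-1},\ \tfrac12E_{k-N},\ 16K_2L\nu_k,\ \varepsilon\}. \tag{6}$$

Next we count large values of $\nu_k$. For $r<\operatorname{diam}H\mathbb X$, partition $H\mathbb X$ into at most $K_5r^{-d}$ cells of diameter at most $r$. If $\nu_k>r$, then for some cell the first visit from time $t$ onward lies in $[k-M+1,k-1]$. Thus
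$$\#\{k:\nu_k>r\}\le MK_5r^{-d}.$$
For larger $r$ this bound is trivial.

If $E_k>\varepsilon$, follow (6) backward. Each step goes back by at most $N$ and at least doubles the error. The process ends at a time $k-s$ in one of two ways:

- $k-s\ge t+M$ and $16K_2L\nu_{k-s}>2^{s/N}\varepsilon$;
- $k-s<t+M$ and $2^{s/N}\varepsilon<R$.

The number of $k\in I$ with $E_k>\varepsilon$ is therefore at most
$$t-k_0+M+1+N\log_2\frac R\varepsilon+MK_5\Big(\frac{16K_2L}{\varepsilon}\Big)^d\sum_{s\ge0}2^{-sd/N}\le K\varepsilon^{-d}.$$

Finally, a greedy partition splits time into at most $1+K\Delta/\varepsilon$ intervals, each with internal drift at most $\varepsilon/K$. This bounds $\mathcal M$. If $\Delta<\infty$ and $v_k\to0$, then for every $\varepsilon$ some infinite interval satisfies the hypotheses. Hence $E_k\to0$. ∎

## IV. Lower bounds

### A. The critical Lipschitz constant

Let $(A,B,C)$ be a linear triple with $B$ of full column rank. A number $\zeta\in\mathbb C$ is a *zero*, with direction $(\xi,\psi)$, if $\xi\ne0$, $(\zeta I-A)\xi=B\psi$ and $C\xi=0$. Hautus' conditions are
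$$\text{no zero has }|\zeta|\ge1,\qquad \operatorname{rank}CB=\operatorname{rank}B. \tag{H}$$
By [2] and [1, Lemma 8], they are equivalent to strong nonlinear detectability of the unconstrained linear system.

**Definition 6.** A *hidden motion* is a pair of bounded real sequences $(e_j)_{j\le0}$, $(\omega_j)_{j<0}$ with
$$e_{j+1}=Ae_j+B\omega_j,\qquad Ce_j=0,\qquad \|e_0\|=1 .$$
Its *slope* is the least $\ell\ge0$ such that $\|\omega_j\|\le\ell\|He_j\|$ for all $j<0$, or $\infty$ if there is no such $\ell$. The *critical constant* $L^*$ is $0$ if there is a zero on the unit circle. Otherwise it is the infimum of all slopes, with $\inf\emptyset=\infty$.

A hidden motion exists whenever (H) fails. A zero with $|\zeta|\geq1$ gives $(e_j,\omega_j)=\operatorname{Re}(\zeta^j\xi,\zeta^j\psi)$, scaled so that $\|\operatorname{Re}\xi\|=1$. If the rank condition fails, take $\omega_{-1}\in\ker CB$ with $\|B\omega_{-1}\|=1$, put $e_0=B\omega_{-1}$, and let all other terms vanish.

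**Lemma 7.** Suppose that no zero lies on the unit circle. Let $f=Ax+\varphi(Cx,u)+Bw$ and $h=Cx$, where $\varphi$ is $L_\varphi$-Lipschitz in its first argument.

(a) Assumption 3 holds.

(b) Every hidden motion satisfies $\|e_j\|+\|\omega_j\|\le K_1\lambda^{-j}$ for $j<0$. If $L^*<\infty$, some hidden motion has slope $L^*$.

(c) Assumption 4 holds if $L<L^*$.

*Proof.* Differences of segments satisfy the homogeneous relation
$$\|e_{j+1}-Ae_j-B\omega_j\|\le L_\varphi\|Ce_j\|. \tag{7}$$
We prove (2) for all solutions of (7), with $o_j=Ce_j$. The matrix
$$\Sigma(\zeta)=\begin{pmatrix}\zeta I-A&-B\\C&0\end{pmatrix}$$
has full column rank on the unit circle. Its rational left inverse $(\Sigma(1/\zeta)^\top\Sigma(\zeta))^{-1}\Sigma(1/\zeta)^\top$ has no pole there. The Laurent coefficients of this inverse are thus $O(\lambda^{2|j|})$ for some $\lambda\in(0,1)$.

Extend $(e_j,\omega_j)_{0\le j<k}$ by zero and apply $\Sigma$, with $\zeta$ acting as the forward shift. The result consists of terms of size $O(\|Ce_j\|)$, together with $e_0$ at time $-1$ and $-e_k$ at time $k-1$. Convolving with the left inverse gives (2), since $\sum_j\lambda^{|j|}<\infty$. This proves (a).

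For (b), apply (2) on $[-k,0]$ and let $k\to\infty$. Hidden motions are therefore uniformly bounded, and a diagonal argument shows that a finite infimum of slopes is attained.

For (c), suppose that (3) fails with $K_2=N$ for every $N$. Scaling gives solutions of (7) with
$$\|e_N\|=1,\quad \|e_0\|<8,\quad \|Ce_j\|<1/N,\quad \|\omega_j\|<L\|He_j\|+1/N.$$
They are uniformly bounded by (2). Shift them to end at time $0$. A diagonal subsequence converges to a hidden motion of slope at most $L$, contradicting $L<L^*$. ∎

The next result, proved in the Appendix, often gives $L^*$ explicitly.

**Proposition 8.** Suppose that no zero lies on the unit circle. Let $L_0$ be the infimum of $\|\psi\|/\|H\xi\|$ over all directions of zeros with $|\zeta|>1$, where $0/0=0$. Then $L^*\ge L_0$, with equality if all these zeros are real. In particular, $L^*=\infty$ for minimum-phase plants.

### B. A lower bound for nonlinear plants

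**Assumption 9.** The sets $\mathbb X$ and $\mathbb U$ are neighbourhoods of the origin, and $f(0,0,0)=0$. Let $A=\partial_xf$, $D=\partial_uf$, $B=\partial_wf$ and $C=\partial_xh$ at the origin. The pair $(A,D)$ is controllable, $(A,B)$ is stabilizable, and $B$ has full column rank.

The construction has two parts. A *probe* moves the state while barely affecting the output. A *carrier*, driven by the known input, spreads the visited points so that a Lipschitz function can generate the probe.

Formally, a probe is a solution of
$$e_{j+1}=Ae_j+B\omega_j+Du'_j,\qquad j\in\mathbb Z,$$
that vanishes outside an interval $[-J-n,n-1]$ of *active* times. We require $\|e_0\|=1$, $u'_j=0$ for $j<0$, and $\omega_j=0$ for $j\ge0$. Its *leak* is $\max_{j\le0}\|Ce_j\|$.

**Lemma 10.** Under Assumption 9, if (H) fails, there are probes with arbitrarily small leak. If moreover no zero lies on the unit circle, then for every hidden motion and every $J\ge1$ there is a probe that agrees with it on $[-J,-1]$, has leak $O(\lambda^J)$, and has size $O(\lambda^{-j})$ at time $j$, uniformly in $J$.

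*Proof.* On the quotient by the reachable subspace of $(A,B)$, the map induced by $A$ is Schur stable. Every hidden motion therefore lies in that subspace. Reach $e_{-J}$ from $0$ using inputs $\omega_j$, linear in $e_{-J}$, at the *launch times* $j\in[-J-n,-J-1]$. Follow the hidden motion until time $0$. Then use $u'$ to return to $0$ in $n$ steps.

Only launch times contribute to the leak. Without zeros on the unit circle, Lemma 7(b) gives the stated bounds. In general, average the probes for $J=1,\dots,J'$. At any time at most $n$ of them are being launched, so the average has leak $O(1/J')$. ∎

By Heymann's lemma [14], a controllable pair becomes controllable from one input direction after state feedback. The controller canonical form then gives an invertible $P$ and a matrix $Q$ such that every scalar sequence $s$ generates a solution
$$x_j=P(s_j,\dots,s_{j+n-1})^\top,\qquad u_j=Q(s_j,\dots,s_{j+n})^\top \tag{8}$$
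of $x_{j+1}=Ax_j+Du_j$. We call it the carrier of $s$. The columns $G_0,\dots,G_{n-1}$ of $HP$ span $\mathbb R^d$. Let $l_0$ and $l_1$ be the first and last indices with $G_l\ne0$.

A *pattern* is a finitely supported sequence $\sigma_j\in\{0,1,2\}$. For $s_j=\sigma_j\gamma^j$, the *centre* at time $j$ is
$$Hx_j=\sum_{l=0}^{n-1}\sigma_{j+l}G_l\gamma^{j+l}.$$
The time $j$ is *full* if $\sigma_j,\dots,\sigma_{j+n-1}$ are all nonzero. Take $\lambda$ from Lemma 7 if no zero lies on the unit circle, and $\lambda=\frac12$ otherwise.

**Lemma 11.** There are $\gamma\in(1,1/\lambda)$ and $c_0>0$ with the following property. Let $z$ be the centre of a pattern $\sigma$ at a full time $j$, and $z'$ the centre of a pattern $\sigma'$ at any time $j'$. If $z\ne z'$, then $\|z-z'\|\ge c_0\gamma^j$. If $z=z'$, then $j=j'$ and $\sigma_{j+l_0}=\sigma'_{j+l_0}$.

*Proof.* The centres are the values at $\gamma$ of countably many vector Laurent polynomials, including zero. Choose $\gamma$ so that distinct polynomials take distinct values. At the full time $j$, the extreme degrees are $j+l_0$ and $j+l_1$. At time $j'$, all degrees lie in $[j'+l_0,j'+l_1]$. This proves the second claim and shows that $z\ne0$.

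The set of all centres is $\bigcup_{t\in\mathbb Z}\gamma^tF$, where $F$ is the finite set of centres at time $0$. It is invariant under multiplication by $\gamma$ and has no accumulation point other than $0$. Since $\gamma^{-j}z\in F\setminus\{0\}$, the first claim follows. ∎

For a probe, let $K_p$ satisfy
$$\|e_j\|+\|\omega_j\|+\|u'_j\|\le K_p\gamma^j\quad\text{for all }j. \tag{9}$$
Without zeros on the unit circle, Lemma 10 gives one $K_p$ for all $J$. We also use Kirszbraun's theorem [15]: an $L$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^q$ has an $L$-Lipschitz extension to $\mathbb R^d$.

**Theorem 12.** Let Assumption 9 hold, and suppose that the linearization violates (H). For every $L>0$ and $\vartheta\in(0,1]$, there is $c\in(0,1)$ such that
$$\mathcal M(\varepsilon,\vartheta\varepsilon,L,\Delta)\ge c\,\varepsilon^{-d}(1+\Delta/\varepsilon)$$
for all $\varepsilon\in(0,c]$ and $\Delta\in[0,\infty]$. This holds even if $x_0=0$ is known. If the plant is linear and has no zero on the unit circle, $c$ can be chosen independently of $\vartheta$.

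*Proof.* **Labelled carriers.** Take a probe with leak at most $\vartheta/8$. Let $\sigma$ be the indicator of $[-J-2n,3n]$. Put $\rho_j=\gamma^j$ at full times and $\rho_j=0$ otherwise. For a label $a\in[0,1]^d$, use the carrier of
$$s_j=\gamma^j(\sigma_j+\theta_j),$$
where $\theta_j=(\Theta a)_{j\bmod n}$ on $[-J-n,2n]$ and $\theta_j=0$ elsewhere. Here $\Theta\in\mathbb R^{n\times d}$.

The label displaces $Hx_j$ only at full times. At active times the displacement is $\gamma^j\Xi_{j\bmod n}a$, for $d\times d$ matrices $\Xi_r$ that are linear in $\Theta$. Since the $G_l$ span $\mathbb R^d$, each $\det\Xi_r$ is a nonzero polynomial in $\Theta$. We can therefore fix $\Theta$ and $c_1>0$, independently of $J$, so that $\|\Xi_ra\|\ge c_1\|a\|$ for all $a\in\mathbb R^d$ and every displacement is at most $c_0\rho_j/8$.

**Episodes.** For $|\tau|\le1$, add $\tau$ times the probe to the labelled carrier, and call the resulting states $x^{\rm lin}_j(a,\tau)$. They vanish at $j=-J-3n$ and from $j=3n+1$ onward. Multiply the inputs by a small $\kappa>0$ and apply them to the nonlinear plant, starting at the origin. Append $n$ steps with $w=0$ that return the state exactly to the origin. By controllability and the implicit function theorem, the required known inputs can be chosen as $C^1$ functions of the state at time $3n+1$, vanishing at $0$. We call the result an *episode*.

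Its states are $C^1$ functions of $(\kappa,\kappa a,\kappa\tau)$, whose derivative at $0$ is given by the linear solution. Thus, for any $\beta>0$ and sufficiently small $\kappa$,
$$x_j(a,\tau)=\kappa(x^{\rm lin}_j+r_j),\qquad h(x_j(a,\tau))=h(0)+\kappa(Cx^{\rm lin}_j+r'_j),$$
where $r_j$ and $r'_j$ are bounded by $\beta$ and are $\beta$-Lipschitz for the norm $\|a\|+|\tau|$. Choose
$$\beta\le\vartheta/8,\qquad \|H\|\beta\le\gamma^{-J-n}\min\{c_0/8,c_1/4\},$$
and take $\kappa$ small enough that the episode also stays in $\mathbb X$ and $\mathbb U$.

**One function for many episodes.** A *round* consists of $m^d$ consecutive episodes, one for each label in $\{1/m,\dots,1\}^d$. Each has amplitude $\tau=\pm c_2/m$, with an arbitrary sign and a constant $c_2\le\frac12$ fixed below.

Compare two distinct instants of a round, with local times $j,j'$ and labels $a,a'$. If neither is active, both unknown inputs vanish. Otherwise $\rho:=\max\{\rho_j,\rho_{j'}\}\ge\gamma^{-J-n}$, and (9) gives
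$$\|w-w'\|\le2\kappa K_pc_2\rho/m .$$
If $j\ne j'$, the centres are at least $c_0\rho$ apart by Lemma 11. Subtracting the label displacements, remainders and probes leaves
$$\|Hx-Hx'\|\ge\kappa\,(c_0/2-2\|H\|K_pc_2)\,\rho .$$
If $j=j'$, then $\|a-a'\|\ge1/m\ge|\tau-\tau'|$. The bound on $\Xi_r$ and the Lipschitz bound on $r_j$ give
$$\|Hx-Hx'\|\ge\kappa\,(c_1/2-2\|H\|K_pc_2)\,\rho/m .$$
Fix $c_2$, depending only on $c_0,c_1,K_p,H$ and $L$, so that $\|w-w'\|\le L\|Hx-Hx'\|$ in both cases. By Kirszbraun's theorem, for every choice of signs one $L$-Lipschitz function $W$ generates the whole round. It satisfies $W(0)=0$. After composing it with the projection onto a ball, we also have $\|W\|_\infty\le K_p\kappa|\tau|$.

**Choice of signs.** For $\varepsilon\le\kappa c_2/12$, take $m=\lfloor\kappa c_2/(3\varepsilon)\rfloor$. Then $3\varepsilon\le\kappa|\tau|\le4\varepsilon$. In each episode use the noise
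$$v_j=h(x_j(a,0))-h(x_j(a,\tau))\quad\text{for }j\le0,$$
and $v_j=0$ afterward. Its norm is at most $\kappa|\tau|(\vartheta/8+\beta)\le\vartheta\varepsilon$.

The data available at local time $0$ are the same for both signs. The two possible states are at least $2\kappa|\tau|(1-\beta)\ge3\varepsilon$ apart. Given any estimator, we can therefore choose the signs successively so that its error exceeds $\varepsilon$ in every episode. A round produces at least $m^d\ge(\kappa c_2/(4\varepsilon))^d$ such errors.

**Drift.** Between rounds, let the plant rest at the origin while $W$ is interpolated linearly to the function of the next round. This costs drift at most $8K_p\varepsilon$, can be done over any prescribed number of steps, and does not affect the data. The budget allows $1+\lfloor\Delta/(8K_p\varepsilon)\rfloor$ rounds, after which the plant stays at rest. This proves the bound.

For a linear plant the remainders vanish. If there is also no zero on the unit circle, then $K_p$, and hence $c_2$ and $\kappa$, can be chosen independently of $\vartheta$. ∎

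### C. Classification of linear plants

From now on, let
$$x_{k+1}=Ax_k+Bw_k+Du_k,\qquad y_k=Cx_k+v_k \tag{10}$$
satisfy Assumption 9.

**Proposition 13.** If $L\ge L^*$, there is $\varepsilon_0>0$ with the following property. For every estimator and every $\delta>0$, some $(L,0)$-trajectory has $\sup_k\|v_k\|\le\delta$, $v_k\to0$, and $E_k>\varepsilon_0$ infinitely often.

*Proof.* A zero on the unit circle is treated in the Appendix. Otherwise, Lemma 7(b) gives a hidden motion of slope at most $L$.

For $i=0,1,\dots$, take its probe with $J_i=J_0+ni$. The sets of launch times are pairwise disjoint. Define a pattern by $\sigma^i_t=2$ if $t-l_0$ is a launch time of probe $i$, by $\sigma^i_t=1$ for all other $t\in[-J_i-n,2n]$, and by $\sigma^i_t=0$ elsewhere. All active times are full. Episode $i$ is the carrier of $\sigma^i_t\gamma^t$ plus $\pm\tau$ times probe $i$, all scaled by $\kappa$. The constants $\kappa,\tau>0$ are small and independent of $i$ and $J_0$. Concatenate the episodes.

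We check the Lipschitz bound at two distinct instants with local times $j,j'$. We may assume that the first is active. Let $\rho=\max\{\gamma^j,\gamma^{j'}\}$ if both are active, and $\rho=\gamma^j$ otherwise. If the centres differ, Lemma 11 and (9) give
$$\|w-w'\|\le2\kappa\tau K_p\rho,\qquad \|Hx-Hx'\|\ge\kappa(c_0-2\tau\|H\|K_p)\rho ,$$
which suffices for small $\tau$.

If the centres agree, then $j=j'$ and the two patterns agree at $j+l_0$. The episodes are different, so $j$ is a launch time of neither. For $j\ge0$, both unknown inputs vanish. For $j<0$, each probe equals either zero or the hidden motion at time $j$. Hence $(w-w',Hx-Hx')$ is a scalar multiple of $(\omega_j,He_j)$, and the slope bound applies.

By Kirszbraun's theorem, every choice of signs gives an $(L,0)$-trajectory. Use the noise to cancel the output of the probe at local times $j\le0$. This noise is $O(\lambda^{J_i})$, so it tends to zero and is below $\delta$ for large $J_0$. Choosing the signs successively forces an error of at least $\kappa\tau$ in every episode. ∎

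**Theorem 14.** Let (10) satisfy Assumption 9, and let $L>0$. There are $c,K>0$ such that, for $0<\varepsilon\le c$, $0<\delta\le c\varepsilon$ and $\Delta\in[0,\infty]$, the count $\mathcal M=\mathcal M(\varepsilon,\delta,L,\Delta)$ satisfies the following.

1. If (H) holds, then $L^*=\infty$ and $\mathcal M\le K\log(1/\varepsilon)$.
2. If (H) fails and $L<L^*$, then
$$c\,\varepsilon^{-d}(1+\Delta/\varepsilon)\le\mathcal M\le K\varepsilon^{-d}(1+\Delta/\varepsilon).$$
3. If $L\ge L^*$, then $\mathcal M=\infty$.

For each finite $\Delta$, an estimator that is convergent on $(L,\Delta)$-trajectories exists if and only if $L<L^*$.

*Proof.* Under (H), Proposition 8 gives $L^*=\infty$. As in the proof of [1, Lemma 8], there are a left inverse $Y$ of $CB$ and a gain $\Lambda$ such that $(I-BYC)A+\Lambda C$ is Schur stable. This is the error matrix of the classical observer
$$\hat x_k=(I-BYC)(A\hat x_{k-1}+Du_{k-1})+BYy_k+\Lambda(C\hat x_{k-1}-y_{k-1}).$$
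Its error is $O(\mu^k+\delta)$ for some $\mu<1$, whatever $w$ is. This proves the first case.

If $L<L^*$, no zero lies on the unit circle. Lemma 7 and Theorem 5 give the upper bound and convergence. When (H) fails, Theorem 12 gives the lower bound, uniformly in $\delta$. Proposition 13 covers $L\ge L^*$. ∎

**Corollary 15.** Let (10) satisfy Assumption 9 and violate (H). For every $L>0$:

(a) No estimator satisfies the UISE bound of [1, Definition 3] on all $(L,0)$-trajectories.

(b) No estimator is convergent on the $(L,\infty)$-trajectories with $\|W_{k+1}-W_k\|_\infty\to0$.

*Proof.* With noise prior $\bar v=0$, the UISE bound has two consequences. The error converges to zero in the absence of noise. With an exact initial prior, the error also tends to zero uniformly in time as $\sup_k\|v_k\|\to0$.

If there is a zero on the unit circle, the noise-free pair in the Appendix proves both claims. Otherwise, fix $\varepsilon$ in Theorem 12 and let $\vartheta\to0$. This contradicts the second consequence and proves (a). For (b), run infinitely many rounds, using $\vartheta=1/r$ in round $r$ and resting for $r$ steps after it. ∎

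## V. Examples

First consider $x_1^+=x_2$, $x_2^+=u+W_k(x_1,x_2)$, so that $d=2$. Proposition 8 and Theorem 14 give the following table.

| Output | $L^*$ | Error count |
|---|---|---|
| $x_2-ax_1$, $\lvert a\rvert<1$ | $\infty$ | $O(\log(1/\varepsilon))$ |
| $x_1$ | $\infty$ | of order $\varepsilon^{-2}(1+\Delta/\varepsilon)$ |
| $x_2-ax_1$, $\lvert a\rvert>1$ | $a^2/\sqrt{1+a^2}$ | of order $\varepsilon^{-2}(1+\Delta/\varepsilon)$ if $L<L^*$, otherwise infinite |
| $x_2\pm x_1$ | $0$ | infinite |

Only the first row is strongly nonlinearly detectable.

Complex zeros behave differently. Let $r>1$, $\theta\in(0,\pi)$ and
$$x_1^+=x_2,\quad x_2^+=x_3,\quad x_3^+=u+W_k(x_3),\qquad y=x_3-2r\cos\theta\;x_2+r^2x_1+v .$$
The zeros are $re^{\pm i\theta}$, and $L_0=r$. Along a hidden motion, $He_j$ is a multiple of $r^j\cos(j\theta+\phi)$ and $\omega_j=He_{j+1}$. Therefore
$$L^*=r\,\inf_\phi\ \sup_{j<0}\big|\cos\theta-\sin\theta\,\tan(j\theta+\phi)\big| .$$
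For $\theta=\pi/2$ this equals $r$. For irrational $\theta/\pi$ it is infinite. In that case, for every $L$ there is an estimator that converges under finite drift, although the plant is not minimum phase.

A small-gain design cannot certify this. For any Schur matrix $A-\Lambda C$, the transfer function $H(\zeta I-A+\Lambda C)^{-1}B$ maps $\psi$ to $H\xi$ at each unstable zero. Its $H_\infty$ norm is thus at least $1/L_0$, so the small-gain condition requires $L<L_0$.

## VI. Conclusions

For linear plants satisfying Assumption 9, strong nonlinear detectability cannot be weakened if one wants the UISE bound of [1], or convergence under all drifts whose rate tends to zero. Under finite total drift, convergence alone holds exactly for $L<L^*$. Without (H), it costs order $\varepsilon^{-d}(1+\Delta/\varepsilon)$ errors. For nonlinear plants, the same order is an upper bound under Assumptions 3 and 4 and a lower bound under the hypotheses of Theorem 12.

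The lower bounds use a worst-case known input and positive noise. The estimator uses global optimization and growing memory. Plants without a known input, exactly noise-free data, and a critical constant for general nonlinear plants are not covered.

## Appendix

*Proof of Proposition 8.* Drop the normalization $\|e_0\|=1$ in Definition 6. The resulting linear space is finite-dimensional, since by (2) each element is determined by $e_0$. The shift $T:(e_j,\omega_j)\mapsto(e_{j-1},\omega_{j-1})$ acts on it and is Schur stable by Lemma 7(b). An eigenvector for a nonzero eigenvalue $1/\zeta$ has the form $\zeta^{j+1}(\xi,\psi)$, where $(\xi,\psi)$ is a direction of the zero $\zeta$ and $|\zeta|>1$.

Let $\mathbf e$ be a hidden motion of finite slope $\ell$. No power of $T$ annihilates it, since $e_j=0$ would force $\omega_j=0$ and eventually $e_0=0$. The Jordan form therefore gives
$$T^k\mathbf e=k^sr^k\Big(\sum_a\mu_a^k\,\mathbf e_a+o(1)\Big).$$
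Here $0<r<1$, the sum is nonempty and finite, the $\mu_a$ are distinct numbers of modulus one, and $\mathbf e_a$ is an eigenvector for $r\mu_a$. Evaluate at $j=-1$, divide the slope inequality by $k^sr^k$, square it, and average over $k$. The cross terms vanish, leaving
$$\sum_a\|\psi_a\|^2\le\ell^2\sum_a\|H\xi_a\|^2 .$$
Hence $\|\psi_a\|\le\ell\|H\xi_a\|$ for some $a$, and $L_0\le\ell$.

Conversely, suppose that a real zero with $|\zeta|>1$ has a direction with $\|\psi\|\le\ell\|H\xi\|$. Its real or imaginary part is a real direction satisfying the same inequality. This direction generates a hidden motion of slope at most $\ell$. ∎

*Proof of Proposition 13 for a zero on the unit circle.* Write $\zeta=e^{2\pi i\alpha}$, and choose a direction with $\|\operatorname{Re}\xi\|=1$. We first construct a bounded carrier $x^\circ$ whose points $z_k=Hx^\circ_k$ satisfy
$$|\zeta^k-\zeta^{k'}|\le K\|z_k-z_{k'}\|\quad\text{for all }k,k'. \tag{11}$$

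Let $\phi_k$ be the fractional part of $k\alpha$. Give $k$ the colour
$$\chi(k)=\big(k\bmod2n,\ (\lfloor\phi_k+l\alpha\rfloor)_{0\le l<n}\big),$$
and call $(\chi(k+l))_{l:\,G_l\ne0}$ its *type*. There are finitely many colours and types. Assign a real number $b_\chi$ to each colour, and put
$$Z_k=\sum_lG_l\,b_{\chi(k+l)}.$$
The colours in this sum have distinct residues, which lie in an arc of length less than $n$ modulo $2n$. Thus $Z_k$, as a linear function of $b$, is nonzero and determines the type. For generic $b$, different types therefore give different nonzero vectors.

Use (8) with $s_k=b_{\chi(k)}(1+\eta\phi_k)$. For small $\eta>0$, points $z_k$ of different types are uniformly separated. Within one type, the differences $\phi_{k+l}-\phi_{k+l_0}$ for $l_0\le l<n$ are constant, so
$$z_k-z_{k'}=\eta\,(\phi_{k+l_0}-\phi_{k'+l_0})\,Z_k .$$
These two facts prove (11).

Now compare the trajectory $x_k=\kappa x^\circ_k$, $w_k=0$ with
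$$\tilde x_k=\kappa\big(x_k^\circ+\tau\operatorname{Re}(\zeta^k\xi)\big),\qquad \tilde w_k=\kappa\tau\operatorname{Re}(\zeta^k\psi).$$
By (11),
$$\|\tilde w_k-\tilde w_{k'}\|\le\kappa\tau K\|\psi\|\,\|z_k-z_{k'}\|,\qquad \|H\tilde x_k-H\tilde x_{k'}\|\ge\kappa(1-\tau K\|H\xi\|)\|z_k-z_{k'}\| .$$
For small $\tau$ and $\kappa$, Kirszbraun's theorem shows that both are $(L,0)$-trajectories. They have the same known input and the same noise-free output. Their distance exceeds $\kappa\tau/2$ infinitely often, because $\zeta^k$ returns arbitrarily close to $1$. On one of them, the error therefore exceeds $\kappa\tau/4$ infinitely often. ∎
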